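# Finite-state interactions whose limits factorize on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits of attractive Ising laws factorize over the original graph. We determine all families of finite-state interactions with this property. Take any set of local energy tables, hard constraints allowed, and place them on arbitrary finite factor graphs with arbitrary nonnegative strengths. All limits of the resulting Gibbs laws factorize over the original factors if and only if the local linear relaxation of energy minimization, with infeasible states deleted, is always exact. For finitely many tables, this can be tested by finitely many linear inequalities. When it fails, some limits on $n$ variables require a factor involving at least a constant times $\sqrt n$ variables.

For strictly positive factors with arbitrary external fields, the property holds exactly when the factors are MTP2 for some ordering of the states. For finitely many rational tables without hard constraints, it holds exactly when energy minimization takes polynomial time, unless P = NP.

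## 1 Statement and relation to prior work

Let $D$ be a finite nonempty set of states. A *table* is a function $f:D^r\to\mathbb R\cup\{\infty\}$, with $r\ge1$. It represents the factor $e^{-f}$, so infinite entries are zero cells. Write $\operatorname{dom}f=\{f<\infty\}$, and call $f$ *finite* if it has no infinite entry. A *language* $\Gamma$ is any set of tables.

A *design* $H$ over $\Gamma$ is a finite factor graph with a nonempty set $V$ of variables and a set $E$ of terms. Each term $e$ applies a table $f_e\in\Gamma$ to a *scope* $(v_{e1},\dots,v_{er})$, in which variables may repeat. For weights $w\in[0,\infty)^E$, the energy is

$$U_w(x)=\sum_{e\in E}w_ef_e(x_e),\qquad x\in D^V,$$

where $x_e$ lists the values on the scope and $0\cdot\infty=\infty$. Thus the feasible set $\Omega=\{U_w<\infty\}$ does not depend on $w$. Whenever we discuss laws or relaxations on $H$, we assume $\Omega\ne\emptyset$.

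Let $A(H)$ consist of the laws proportional to $e^{-U_w}$. Let $F(H)$ consist of all laws of the form

$$p(x)=\prod_{v\in V}\phi_v(x_v)\prod_{e\in E}\psi_e(x_e) \tag{1}$$

with arbitrary factor entries in $[0,\infty)$. Call $\Gamma$ *closed* if $\overline{A(H)}\subseteq F(H)$ for every design over $\Gamma$, the bar denoting pointwise limits.

A *gadget* is a function obtained from an energy by minimizing over all variables except some chosen terminals, and adding a constant. Gadgets are preserved by nonnegative linear combinations, identification of arguments, and minimization over arguments.

Finally, put $D_v=\{x_v:x\in\Omega\}$ and $T_e=\operatorname{dom}f_e\cap\prod_jD_{v_{ej}}$. The *local relaxation* is

$$\Lambda(H,w)=\min_\mu\sum_{e\in E}w_e\sum_{t\in T_e}\mu_e(t)f_e(t). \tag{2}$$

Here $\mu_v$ is a law on $D_v$, $\mu_e$ is a law on $T_e$, and the $j$th marginal of $\mu_e$ must be $\mu_{v_{ej}}$. Point masses show that $\Lambda(H,w)\le\min U_w$.

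**Theorem 1.** *For every language $\Gamma$ on a finite state space $D$, the following are equivalent.*

**(a)** *$\Gamma$ is closed.*

**(b)** *There is $k\ge1$ such that, for every design $H$, each law in $\overline{A(H)}$ is a product of factors on scopes of $H$ and on arbitrary sets of at most $k$ variables.*

**(c)** *For every two-terminal gadget $K$ and all $a,b$ with $K(a,a),K(b,b)<\infty$,*
$$K(a,b)+K(b,a)\ge2\min_{c\in D}K(c,c). \tag{3}$$

**(d)** *$\Lambda(H,w)=\min U_w$ for all $H$ and $w$.*

**(e)** *For all $H$ and $w$, the function $\exp(\min U_w-U_w)$ is a product as in (1) with every factor entry in $[0,1]$.*

**(f)** *For all $a,b\in D$ there is a random map $g:D^4\to D$ with $g(a,b,a,b)=g(b,a,a,b)$ such that, applying $g$ coordinatewise,*
$$\mathbb E f\big(g(x,y,z,z')\big)\le\tfrac12\big(f(x)+f(y)\big) \tag{4}$$
*for all $f\in\Gamma$ and $x,y,z,z'\in\operatorname{dom}f$.*

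*If these conditions fail, there is a constant $C$ such that, for every $k\ge1$, the conclusion of (b) fails on a design with at most $Ck^2$ variables.*

For finite $\Gamma$, condition (f) is one finite linear feasibility problem for each pair of states. The attractive Ising language $\{x,-x,-xy\}$ on $\{0,1\}$ satisfies it: take $g=x\wedge y$ or $g=x\vee y$ with equal probability.

The hard-core model violates (c). On a path $x,y,y',x'$ with no two adjacent ones, minimize $-(x+2y+2y'+x')$ over $y,y'$. This gives

$$K(0,0)=K(1,1)=-2,\qquad K(0,1)=K(1,0)=-3. \tag{5}$$

Our starting point is the preprint [1], which settles Lauritzen's closure conjecture [2] for binary MTP2 laws with edge factors. Its Lemma 3 uses a maximum flow to prove (e) for the attractive Ising language, and deduces (a) by compactness. We reuse that deduction. Theorem 1 shows that bounded factors of this kind exist whenever a language is closed.

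Geiger, Meek and Sturmfels [3] characterize, through its support, when a given limit factorizes. With unrestricted clique factors, all limits factorize precisely on chordal graphs; see [4, Theorem 1.3]. Kahle and Sullivant [4] prove factorization for binary limits supported on natural lattices. These results concern a given graph or support. We know of no earlier classification by the interactions allowed.

The relaxation and its dual interpretation as a rescaling of factors are classical [5]. For rational tables, Kolmogorov, Thapper and Živný [6] characterize its exactness when no states are deleted. Kolmogorov, Krokhin and Rolínek [7] prove (d) for rational languages with a cyclic fractional polymorphism, a notion recalled in Section 5. Their theorem is the closest predecessor of (c) ⇒ (d), and for rational tables it could be used to prove that implication. Section 3 gives a short direct argument that also covers real tables. Graph covers as models of fractional solutions come from coding theory [8]. Separation arguments with unary gadgets appear in [9], and the passage from energy inequalities to random operations is standard [6].

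The contribution here is the equivalence of factorizing limits with exactness, the necessary and sufficient conditions (c) and (f), and the absence of any intermediate case between (a) and (b).

## 2 Nonlocal limits from one repulsive gadget

Clearly (a) implies (b). The following lemma proves (b) ⇒ (c) and the last assertion of Theorem 1. A *ground state* is a minimizer of the energy.

**Lemma 2.** *If (c) fails, then for every $k\ge1$ there is a design $H$ with $O(k^2)$ variables and a law in $\overline{A(H)}$ that has no factorization over scopes and sets of size at most $k$.*

*Proof.* Suppose $K_0$ violates (3) at $a_0,b_0$. Put

$$K(x,y)=K_0(x,y)+K_0(y,x)+0\cdot K_0(x,x)+0\cdot K_0(y,y),$$

and subtract a constant so that $\min K=0$. This gadget is symmetric. Every diagonal entry exceeds $K(a_0,b_0)$ and is therefore positive. Also, $K(x,y)<\infty$ implies $K(x,x)<\infty$.

Set $u(x)=\min_yK(x,y)$ and $L(x,y)=K(x,y)+Mu(x)+Mu(y)$. At a zero of $u$, the diagonal entry of $L$ is finite and independent of $M$. The other diagonal entries tend to infinity with $M$. Fix $M$ so that $\delta=\min_cL(c,c)>0$ is attained at a zero $a$ of $u$. Choose $b$ with $K(a,b)=0$. Symmetry gives $u(b)=0$, so $L(a,b)=0$.

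Take $N=2k|D|$ terminals. Join each pair by a separate copy of the weighted design defining $L$. The resulting design $H$ has $O(k^2)$ variables. Up to a constant, minimizing over the interiors of the copies leaves the permutation-invariant function

$$Q(x_1,\dots,x_N)=\sum_{i<j}L(x_i,x_j).$$

No constant vector minimizes $Q$, because for every $c$,

$$Q(a,\dots,a,b)=\binom{N-1}{2}\delta<\binom N2\delta\le Q(c,\dots,c).$$

Fix a minimizer of $Q$. Some state $c$ occurs in it at least $2k$ times, so $L(c,c)<\infty$. Let $z$ assign $c$ to all terminals and optimal values to the interior of each copy. Then $z$ is not a ground state.

Now take a scope, or any set of at most $k$ variables. It lies in copies having at most $2k$ terminals altogether. Permute the minimizer so that all these terminals receive $c$. Fill those copies as in $z$, and fill the other copies optimally. This gives a ground state that agrees with $z$ on the chosen set.

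The uniform law $p$ on ground states lies in $\overline{A(H)}$: multiply all weights by $\beta$ and let $\beta\to\infty$. In a factorization of $p$ over the permitted sets, each factor would be nonzero at $z$, since it takes the same value at some ground state. This contradicts $p(z)=0$. ∎

## 3 Exact relaxation from the two-terminal inequality

Assume (c) throughout this section. We use the following form of convex separation.

**(S)** *Let $\mathcal K$ be a convex cone of real functions on a finite nonempty set. If every member is nonpositive somewhere, then there is one law under which every member has nonpositive mean.*

To see this, separate $\mathcal K$ from the open positive orthant and normalize the separating functional.

Fix a nonempty $B\subseteq D$ such that the function equal to $0$ on $B$ and $\infty$ elsewhere is a gadget. Each set $D_v$ qualifies: take $H$ with zero weights and terminal $v$. A *$B$-gadget* is the restriction of a gadget to $B^r$, provided it is finite at every constant tuple in $B^r$. This class is preserved by nonnegative combinations, identification, and minimization over $B$.

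Extending a $B$-gadget by $\infty$ gives a gadget. Hence (3) implies:

**(R)** *A symmetric two-terminal $B$-gadget attains its minimum on the diagonal.*

Let $\mathcal C\subseteq\mathbb R^B$ be the convex cone of unary $B$-gadgets. It contains zero.

**Lemma 3.** *Let $K$ be a two-terminal $B$-gadget. If a random pair $(X,Y)\in B^2$ satisfies $\mathbb Eu(X)=\mathbb Eu(Y)$ for every $u\in\mathcal C$, then*
$$\mathbb EK(X,Y)\ge\min_{c\in B}K(c,c).$$

*Proof.* Subtract a constant so that the right side is zero. Regard $K(x,y)$ as the cost of a step from $x$ to $y$. Let $c_n$ be the least cost of a closed walk of length $n$. Thus $c_1=0$.

On closed walks $(x_i)_{i\in\mathbb Z/2n}$, impose the equalities $x_i=x_{i+n}$ one at a time. Translation by $n$ preserves the cost and all equalities already imposed, and it exchanges the next pair. The minimum cost as a function of that pair is therefore a symmetric $B$-gadget. By (R), the next equality does not change the minimum. Once all equalities are imposed, the walk is a walk of length $n$ traversed twice. Hence $c_{2n}=2c_n$, and $c_{2^k}=0$ for all $k$.

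There is no closed walk of negative cost. If one had length $\ell$, we could repeat it and add fewer than $\ell$ loops to reach length $2^k$. Loops have finite cost, so this would give $c_{2^k}<0$ for large $k$. By deleting closed subwalks, we conclude that every walk has cost at least $-C_0$, for a constant $C_0$.

Let $u_n(y)$ be the least cost of a walk of length $n$ ending at $y$. Then $u_n\in\mathcal C$, $u_0=0$, and

$$u_{n+1}(Y)\le u_n(X)+K(X,Y).$$

Taking expectations and using the hypothesis repeatedly gives

$$-C_0\le\mathbb Eu_n(Y)\le n\,\mathbb EK(X,Y).$$

Divide by $n$ and let $n\to\infty$. ∎

The next lemma extends (R) to every transitive symmetry group. Identifying two coordinates destroys the symmetry, so the induction carries along only the means of unary gadgets.

**Lemma 4.** *If a $B$-gadget $\Phi$ on $B^r$ is invariant under a transitive group $G$ of coordinate permutations, then some constant tuple minimizes $\Phi$.*

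*Proof.* Normalize $\min\Phi=0$, and put

$$R_j=\{x\in B^r:\Phi(x)=0,\ x_1=\dots=x_j\}.$$

Choose $u_*$ in the relative interior of $\mathcal C$. Choose $x^*\in R_1$ minimizing $\sum_iu_*(x_i)$, and set $\ell(u)=r^{-1}\sum_iu(x_i^*)$. Call a random element $X$ of $R_1$ *balanced* if

$$\mathbb Eu(X_i)\le\ell(u)\qquad(1\le i\le r,\ u\in\mathcal C). \tag{6}$$

For balanced $X$, all these inequalities are equalities. Indeed, the choice of $x^*$ gives $\sum_i\mathbb Eu_*(X_i)\ge r\ell(u_*)$, so equality holds at $u_*$ for each $i$. The linear functional $u\mapsto\ell(u)-\mathbb Eu(X_i)$ is nonnegative on $\mathcal C$ and vanishes at a relative interior point. It therefore vanishes on $\mathcal C$.

We show that every $R_j$ carries a balanced random element. For $j=1$, apply a uniformly random member of $G$ to $x^*$.

Suppose $X\in R_j$ is balanced and $j<r$. For $u_1,\dots,u_r\in\mathcal C$ and $M>0$, define the $B$-gadget

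$$K(a,b)=\min\Big\{M\Phi(x)+\sum_iu_i(x_i):x_1=\dots=x_j=a,\ x_{j+1}=b\Big\}.$$

Equality in (6) lets us apply Lemma 3 to $(X_1,X_{j+1})$. Thus

$$\min_cK(c,c)\le\mathbb EK(X_1,X_{j+1})\le\sum_i\ell(u_i).$$

The right side does not depend on $M$. For large $M$, a tuple attaining the left side must therefore have $\Phi(x)=0$. We obtain $x\in R_{j+1}$ with

$$\sum_i\big(u_i(x_i)-\ell(u_i)\big)\le0.$$

As the $u_i$ vary, the left sides form a convex cone of functions on $R_{j+1}$. By (S), a single law on $R_{j+1}$ gives them all nonpositive mean. Taking all but one $u_i$ to be zero yields (6).

In particular, $R_r$ is nonempty. ∎

**Lemma 5.** *Condition (c) implies (d).*

*Proof.* The feasible region in (2) is a rational polytope, so it has a rational optimal point $\mu$. Let $m$ be a common denominator. Represent $\mu_v$ as the empirical law of a list $a_v(1),\dots,a_v(m)$, and $\mu_e$ as that of a list $t_e(1),\dots,t_e(m)$. Agreement of marginals supplies permutations $\rho_{ej}\in S_m$ with

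$$t_e(i)_j=a_{v_{ej}}\big(\rho_{ej}(i)\big).$$

Introduce variables $y_{v,\pi}\in D_v$ for $v\in V$ and $\pi\in S_m$. Consider the gadget

$$\widetilde U(y)=\sum_{e\in E}\sum_{\pi\in S_m}w_ef_e\big((y_{v_{ej},\,\rho_{ej}\pi})_j\big).$$

Under the assignment $y_{v,\pi}=a_v(\pi(1))$, the term $(e,\pi)$ receives the tuple $t_e(\pi(1))$. Hence $\min\widetilde U\le m!\,\Lambda(H,w)$.

Right multiplication by $S_m$ preserves $\widetilde U$ and is transitive on each fibre $\{v\}\times S_m$. Require the fibres to be constant, one at a time. Right multiplication also preserves the requirements already imposed. Minimizing over everything outside the next fibre, say that of $v$, therefore gives an invariant gadget.

This is a $D_v$-gadget. For each $c\in D_v$ there is $x\in\Omega$ with $x_v=c$, and the assignment $y_{v',\pi}=x_{v'}$ is feasible and constant on all fibres. By Lemma 4, making the next fibre constant does not change the minimum.

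When every fibre is constant, $\widetilde U$ becomes $m!\,U_w$. Thus $\min U_w\le\Lambda(H,w)$. ∎

## 4 Bounded factors and the finite criterion

**Lemma 6.** *Condition (d) implies (e), and (e) implies (a).*

*Proof.* Linear programming duality gives multipliers $\lambda_{ej}:D_{v_{ej}}\to\mathbb R$ for the marginal constraints such that the functions

$$\theta_e(t)=w_ef_e(t)-\sum_j\lambda_{ej}(t_j),\qquad
\theta_v(a)=\sum_{(e,j):\,v_{ej}=v}\lambda_{ej}(a)$$

satisfy

$$\sum_e\min_{T_e}\theta_e+\sum_v\min_{D_v}\theta_v=\Lambda(H,w).$$

Put $\psi_e=\exp(\min\theta_e-\theta_e)$ on $T_e$ and $\phi_v=\exp(\min\theta_v-\theta_v)$ on $D_v$, with value zero elsewhere. All entries lie in $[0,1]$. The product vanishes outside $\Omega$. On $\Omega$ the multipliers cancel, leaving $\exp(\Lambda(H,w)-U_w)$. Under (d), this is (e).

For the second implication we follow [1, Lemma 3]. Suppose $p_n\in A(H)$ converges to $p$. By (e), $p_n$ is proportional to a product $W_n$ with entries in $[0,1]$ and $\sum_xW_n(x)\ge1$. Along a subsequence all entries converge. The limiting product $W$ still has sum at least one, so $p=W/\sum_xW(x)$ belongs to $F(H)$. ∎

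**Lemma 7.** *Conditions (c) and (f) are equivalent.*

*Proof.* Assume (f). In proving (3), we may suppose its left side is finite. Choose optimal assignments $x,y,z,z'$ to the design of $K$ with terminal values $(a,b),(b,a),(a,a),(b,b)$, respectively. The random assignment $g(x,y,z,z')$ has equal terminals. By (4), it is almost surely feasible, and its mean energy is at most the average of the energies of $x$ and $y$. This proves (3).

Assume (c). If $a=b$, choose $g$ uniformly from the first two projections. Otherwise, suppose first that $\Gamma$ is finite. Form a design with variable set $D^4$. For every $f\in\Gamma$ and $x,y,z,z'\in\operatorname{dom}f$, include a term with table $f$ and scope $((x_j,y_j,z_j,z'_j))_j$. Its assignments are maps $g:D^4\to D$.

Take $(a,b,a,b)$ and $(b,a,a,b)$ as terminals. The four projections $\pi_1,\dots,\pi_4$ are feasible, with terminal values $(a,b),(b,a),(a,a),(b,b)$. For every $w$, condition (c) gives a feasible $g$ with equal terminals such that

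$$U_w(g)-\tfrac12\big(U_w(\pi_1)+U_w(\pi_2)\big)\le0.$$

By (S), one law on these maps satisfies the inequality in mean for all $w$. Putting weight on one term at a time gives (4).

For infinite $\Gamma$, each table imposes a closed condition on the law of $g$, which ranges over a finite-dimensional simplex. Any finitely many of these conditions are compatible. Compactness gives a law satisfying them all. ∎

Lemmas 2, 5, 6 and 7 establish Theorem 1.

## 5 Total positivity and tractability

A *cyclic fractional polymorphism* of arity $m\ge2$ is a random map $g:D^m\to D$, almost surely invariant under cyclic shifts of its arguments, such that

$$\mathbb Ef\big(g(x^1,\dots,x^m)\big)\le\frac1m\sum_if(x^i)
\qquad(f\in\Gamma,\ x^i\in\operatorname{dom}f). \tag{7}$$

For ordered $D$ and a fair choice between $\wedge$ and $\vee$, this says that every table is submodular. Equivalently, every factor is MTP2.

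**Corollary 8.** *A language with a cyclic fractional polymorphism is closed. Conversely, a closed language of finite tables has such a polymorphism of arity two.*

*Proof.* Applying $g$ to optimal assignments shows that (7) passes to gadgets. Let $K$ be a two-terminal gadget, and let $c_n$ be the least cost of a closed walk of length $n$ in $D$. For a closed walk $(x_i)$ of length $mn$, the sequence

$$y_i=g(x_i,x_{i+n},\dots,x_{i+(m-1)n})$$

has period $n$. Averaging gives $mc_n\le c_{mn}$, and hence $c_{m^k}\ge m^kc_1$. Apply this to a walk alternating between $a$ and $b$, with one loop if $m^k$ is odd. Dividing by $m^k$ and letting $k\to\infty$ proves (3).

Conversely, suppose $\Gamma$ is closed and its tables are finite. As in Lemma 7, it suffices to treat finitely many tables. Use the two-element multisets of states as variables, and apply each $f$ to every scope $(\{x_j,y_j\})_j$. Assignments are commutative maps $g:D^2\to D$. No states are deleted, so the laws $\frac12(\delta_x+\delta_y)$ give a feasible point of (2). Exactness for every $w$, followed by (S), gives (7) with $m=2$. ∎

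Together with (d), the first assertion recovers the relaxation theorem of [7] and extends it to real tables.

The next result is a converse to the closure of attractive models. Its lists of languages are familiar from tractability classifications [6, 10, 11]. The relation on pairs of states in the proof is adapted from [10].

**Corollary 9.** *Suppose $\Gamma$ contains all finite unary tables.*

1. *If all tables are finite, then $\Gamma$ is closed if and only if they are all submodular for some one linear order on $D$.*
2. *If $D=\{0,1\}$ and infinite entries are allowed, then $\Gamma$ is closed if and only if either all tables are submodular, or all are sums of unary tables and hard constraints $x_i=x_j$ or $x_i\ne x_j$.*

*Proof.* Sufficiency follows from Corollary 8. For the last class, use ternary majority with probability $2/3$ and ternary parity with probability $1/3$.

Suppose $\Gamma$ is closed. A hard restriction of a variable to a subset is a limit of increasingly strong fields, and (3) survives this limit. We may therefore use such restrictions in gadgets.

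*Part 1.* Write $(a,b)\sim(c,d)$ if some finite two-terminal gadget satisfies

$$K(a,c)+K(b,d)<K(a,d)+K(b,c).$$

Fields at the terminals turn these four entries into $0,0,\alpha,\alpha$, with $\alpha>0$. Joining two such gadgets through a variable restricted to $\{c,d\}$ shows that $\sim$ is transitive. It is also symmetric, and is preserved when both pairs are reversed. Restricting the terminals to $\{a,b\}$ and applying (3) excludes $(a,b)\sim(b,a)$.

If the relation is empty, choose any order. Otherwise let $P$ be an equivalence class among the pairs related to something. For $(a,b)\in P$, a witness as above gives a function $h(x)=K(x,c)-K(x,d)$ with $h(a)<h(b)$. The class $P$ contains every $(x,y)$ with $h(x)<h(y)$. So for any third state $t$, it contains $(a,t)$ or $(t,b)$. Since $P$ is asymmetric, it is transitive. Extend it to a linear order $<$.

Any other class likewise gives a nonconstant function $h'$. Two nonconstant functions on $D$ both distinguish some one pair of states. Hence every class is $P$ or its reverse. It follows that $a<b$ and $c<d$ exclude $(a,b)\sim(d,c)$.

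Thus all finite two-terminal gadgets are submodular. These include every two-variable section of every table. A finite function on a product of chains is submodular when all its two-variable sections are [12].

*Part 2.* Suppose a gadget satisfies

$$K(0,1)+K(1,0)<K(0,0)+K(1,1).$$

If both diagonal entries were finite, equalizing them by a field would contradict (3). If exactly one were finite, $0\cdot K$ would be the hard-core constraint, up to exchanging the states. This is excluded by (5). Hence $0\cdot K$ is the constraint $x\ne y$.

Suppose some table violates submodularity at tuples $x,y$. Fix the coordinates where they agree. Identify the remaining coordinates according to whether $(x_i,y_i)$ is $(0,1)$ or $(1,0)$. The result is a gadget of the kind just considered. We can therefore negate arguments of gadgets. Consequently no two-terminal gadget has exactly three finite entries, and every finite one is a sum of unary functions.

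Take any table with nonempty domain. Successively eliminate coordinates that are constant, or equal or opposite to another coordinate, on its domain. All one- and two-coordinate projections of the remaining domain are full.

If that domain is not full, take a minimal set of coordinates whose projection misses a tuple. Negate coordinates so that the missing tuple is zero. By minimality, the projection contains all unit vectors. Fixing all but three coordinates at zero gives a relation containing $100,010,001$ but not $000$. The ban on three finite entries excludes $110,101,011$. Applied to a two-coordinate projection, it then forces $111$. The relation is odd parity. Putting a nonzero field on its third coordinate and minimizing over that coordinate gives a finite gadget that is not a sum of unary functions, a contradiction.

The remaining table is thus finite, and its mixed second differences vanish. It is a sum of unary tables. ∎

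For the last corollary we use a theorem of Kozik and Ochremiak [13]; see also [7]. It says that a language of finitely many tables with entries in $\mathbb Q\cup\{\infty\}$, and no cyclic fractional polymorphism, has NP-hard energy minimization. The theorem is usually stated for cores. Passing to a core preserves the minimum, and a cyclic fractional polymorphism of the core lifts by composition with a random map onto the core that does not increase mean costs.

**Corollary 10.** *Let $\Gamma$ consist of finitely many tables with entries in $\mathbb Q\cup\{\infty\}$. If $\Gamma$ is not closed, computing $\min U_w$ for rational weights is NP-hard. If it is closed, the minimum is computable in polynomial time given the sets $D_v$. In particular, if all tables are finite and $\mathrm P\ne\mathrm{NP}$, closure is equivalent to polynomial-time minimization.*

*Proof.* Combine Corollary 8 with the cited theorem for the first assertion. For the second, solve (2). With finite tables, every $D_v$ equals $D$. ∎

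## 6 Examples and scope

The ferromagnetic Potts table $-\mathbf 1[x=y]$ on three or more states is not submodular in any order. For $a<b<c$, the tuples $(a,c)$ and $(b,b)$ violate the inequality. By Corollary 9, Potts ferromagnets with arbitrary fields have limits that no bounded order of interaction can represent. On the other hand, Corollary 8 covers log-supermodular factors of every arity on any finite lattice, including nondistributive ones.

With hard constraints, closure is a wider property than having a cyclic fractional polymorphism. Take $D=\{0,1,2,3\}$ and $s(x)=\mathbf 1[x\ne0]$. Let $\Gamma$ contain $\pm s(x)$, $-s(x)s(y)$, and the constraint that $x,y$ are both zero or are distinct and nonzero. Choose $\circ$ fairly from $\{\wedge,\vee\}$. Define $g(x,y,z,z')$ to be zero when $s(x)\circ s(y)=0$, and otherwise to be the first nonzero entry in the list $z,z',x,y$. This satisfies (f), so $\Gamma$ is closed.

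Nevertheless, minimizing $-\sum_vs(x_v)$ under this constraint decides three-colourability. On the complete graph with four vertices the minimum is $0$, whereas the relaxation without deletion of states has value $-4$. There is also no cyclic fractional polymorphism. The table $-s$ would force its maps to preserve nonzero states, and applying one to a closed walk through those states would make a nonzero state adjacent to itself.

Theorem 1 also has a likelihood interpretation. For any sample, the likelihood attains its maximum on the compact set $\overline{A(H)}$. These maximizers factorize for all designs and samples exactly when $\Gamma$ is closed. For the converse direction, observe each ground state in Lemma 2 once. The empirical law is then the unique maximizer, and it does not factorize.

Our hypotheses restrict the individual factors. Lauritzen's conjecture imposes MTP2 on the whole law, and [1, Lemma 2] connects the two formulations for binary edge models. We do not claim such a connection for general languages. Nor do we claim that the bound $Ck^2$ is optimal.

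**Disclosure.** This paper was written by an AI system. It has not been refereed or formally verified. No proof depends on a computer calculation.

## References

[1] Source preprint on the closure of binary MTP2 laws with finite unary and edge factors. Unrefereed; author and title are absent from the available copy.

[2] S. Lauritzen, problem contribution to *Algebraic Structures in Statistical Methodology*, Oberwolfach Reports (2022), 3125–3126.

[3] D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of graphical models, *Ann. Statist.* 34 (2006), 1463–1492.

[4] T. Kahle and S. Sullivant, Lattice supported distributions and graphical models, arXiv:2411.03139.

[5] T. Werner, A linear programming approach to max-sum problem: a review, *IEEE Trans. Pattern Anal. Mach. Intell.* 29 (2007), 1165–1179.

[6] V. Kolmogorov, J. Thapper and S. Živný, The power of linear programming for general-valued CSPs, *SIAM J. Comput.* 44 (2015), 1–36.

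[7] V. Kolmogorov, A. Krokhin and M. Rolínek, The complexity of general-valued CSPs, *SIAM J. Comput.* 46 (2017), 1087–1110.

[8] P. Vontobel and R. Koetter, Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes, arXiv:cs/0512078.

[9] J. Thapper and S. Živný, The complexity of finite-valued CSPs, *J. ACM* 63 (2016), Article 37.

[10] V. Kolmogorov and S. Živný, The complexity of conservative valued CSPs, *J. ACM* 60 (2013), Article 10.

[11] D. Cohen, M. Cooper, P. Jeavons and A. Krokhin, The complexity of soft constraint satisfaction, *Artificial Intelligence* 170 (2006), 983–1016.

[12] D. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978), 305–321.

[13] M. Kozik and J. Ochremiak, Algebraic properties of valued constraint satisfaction problem, *ICALP 2015*, LNCS 9134, 846–858.
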